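# An elementary proof of asymptotic coverage for the correlation curve confidence band

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Yang (2017) showed that a band for the correlation curve, built from a local quadratic slope and a spline–kernel variance, has asymptotically exact simultaneous coverage. Their proof imports a bivariate strong approximation, the extreme value theory of stationary Gaussian processes, and an oracle theorem for the variance estimator. A short proof is given here that imports none of the three. Beyond elementary analysis and probability, it uses only Bernstein's inequality and the approximation order of splines. The setting is that of the original theorem: independent, identically distributed data; smooth mean, variance and design density; a bounded conditional error moment of order above five; nonrandom undersmoothing bandwidths with a matching number of knots; and a band kept one bandwidth away from the boundary. Each assumption used here is implied by the original one.

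**Keywords** Confidence band · Correlation curve · Lindeberg method · Oracle efficiency · Upcrossing

**Mathematics Subject Classification** 62G08 · 62G15 · 62G20 · 60G70

## 1 Introduction

The correlation coefficient describes dependence well when the regression is linear and the error variance is constant. For the more general model

$$Y_i=\mu(X_i)+\sigma(X_i)\varepsilon_i,\qquad \mathsf E(\varepsilon_i\mid X_i)=0,\quad \mathsf E(\varepsilon_i^2\mid X_i)=1, \tag{1}$$

Doksum et al. (1994) introduced the correlation curve

$$\rho(x)=\frac{\sigma_1\beta(x)}{\{\sigma_1^2\beta^2(x)+\sigma^2(x)\}^{1/2}},\qquad \beta=\mu',\quad \sigma_1^2=\operatorname{var}(X). \tag{2}$$

Here $(X_i,\varepsilon_i)$, $1\le i\le n$, are independent copies of $(X,\varepsilon)$, and $X$ has density $f$ on $[a,b]$.

The main result of Zhang and Yang (2017), their Theorem 2, is an asymptotically exact simultaneous confidence band (SCB) for $\rho$. Its proof follows the route of Bickel and Rosenblatt (1973) and Johnston (1982). The noise is truncated, coupled to a two-dimensional Brownian bridge by the theorem of Tusnády (1977), and passed through four Gaussian processes. The Gumbel law of the last process is quoted from Leadbetter et al. (1983). The uniform rate of the variance estimator is quoted from Cai and Yang (2015).

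No other proof of this theorem is known to us, although there are other methods for parts of it. Chernozhukov et al. (2014) couple the supremum of a kernel statistic directly, using Stein's method and empirical process inequalities. That would replace the first imported result and leave the other two. Liu and Wu (2010) obtain Gumbel limits for time series by blocking, with errors independent of the covariate. The recent limit theorems of Kim and Choi (2026) and Heinrichs (2026), for other models, combine a Gaussian approximation with the extremes of a continuous-time process.

The proof below rests on three observations.

1. If each error is divided by $f^{1/2}(X_i)$ at the outset, the leading term has an exactly stationary covariance. On a grid, its summands can be replaced by Gaussian ones, one at a time. Since $nh_1^3$ grows polynomially for the slope bandwidth $h_1$, the crudest bound on the third moments suffices.
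2. Two nearby upcrossings of a high level force one normal variable, with variance bounded below one, to exceed that level. The normal tail bound then excludes clustering, and a recursion gives the Gumbel law.
3. The vector of spline errors lies in a low-dimensional space determined by the design. A trace calculation controls its effect on the variance estimator. No B-spline basis or inverse Gram matrix is needed.

The tools have earlier sources. The replacement method is due to Lindeberg (1922), and its use with a smoothed maximum follows Chatterjee (2005). Counting upcrossings, and bounding two separated exceedances through their average, are classical (Leadbetter et al. 1983; Piterbarg 1996). The recursion is a simple case of Poisson approximation under local dependence (Watson 1954; Arratia et al. 1989). Removing a supremum by Fourier inversion of the kernel goes back to Parzen (1962) and Bierens (1983). Lemma 1 is a standard truncation bound of the type in Mack and Silverman (1982), and the delta method is used as in Zhang and Yang (2017). The contribution here is the resulting proof, in particular the second difference in Lemma 3 and the projection argument in Lemma 5.

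Section 2 states the results, Section 3 treats the band with estimated width, and Section 4 concludes. The Appendix contains the proofs.

## 2 Main result

Let $K$ be a kernel and let $h_1,h_2$ be bandwidths. The slope estimator is $\hat\beta(x)=\hat c_1$, where

$$(\hat c_0,\hat c_1,\hat c_2)=\operatorname*{argmin}_{c_0,c_1,c_2}\sum_{i=1}^n\Big\{Y_i-\sum_{l=0}^2c_l(X_i-x)^l\Big\}^2K\Big(\frac{X_i-x}{h_1}\Big). \tag{3}$$

Fix an integer $p\ge1$. Let $\hat\mu_p$ be the least-squares spline of order $p$ (degree $p-1$) with $N$ equally spaced interior knots in $[a,b]$. The variance estimator is

$$\hat\sigma^2_{\rm SK}(x)=\frac{\sum_iK\{(X_i-x)/h_2\}\hat Z_i}{\sum_iK\{(X_i-x)/h_2\}},\qquad \hat Z_i=\{Y_i-\hat\mu_p(X_i)\}^2. \tag{4}$$

Write $R(y,s,t)=y\sqrt s/\sqrt{sy^2+t}$, so that $\rho=R(\beta,\sigma_1^2,\sigma^2)$. With $\hat\sigma_1^2$ the sample variance of the $X_i$, the plug-in estimator and its infeasible counterpart are

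$$\hat\rho_{\rm LQ}=R(\hat\beta,\hat\sigma_1^2,\hat\sigma^2_{\rm SK}),\qquad \tilde\rho_{\rm LQ}=R(\hat\beta,\sigma_1^2,\sigma^2). \tag{5}$$

The sequences $h_1,h_2,N$ are nonrandom, and $c_n\ll d_n$ means $c_n/d_n\to0$. The following conditions are imposed on model (1).

(A1) $\mu\in C^3[a,b]$.

(A2) $\sup_x\mathsf E(|\varepsilon|^{4+2\eta_2}\mid X=x)<\infty$ for some $\eta_2>1/2$.

(A3) $f\in C^1[a,b]$ and $\sigma^2\in C^2[a,b]$, and both are strictly positive.

(A4) $K$ is a symmetric probability density supported on $[-1,1]$, with a Lipschitz derivative on $\mathbb R$.

(A5) $n^{-1/5}\ll h_1\ll(n\log n)^{-1/7}$.

(A6) $n^{2\alpha_2-1}\log n\ll h_2\ll(n\log n)^{-1/5}$ for some $\alpha_2\in(2/7,2/5)$ with $\alpha_2(2+\eta_2)>1$.

(A7) $(nh_2^{-2})^{1/8}\ll N\ll n^{1/2}h_2$.

Each condition follows from the one with the same number in Zhang and Yang (2017). Their (A2) also requires $(X,\varepsilon)$ to be jointly continuous, and their (A4) requires $K\in C^2(\mathbb R)$. Their lower bound in (A5) is $n^{2\alpha_1-1}\log^4n$ with $\alpha_1>2/5$. Their (A6) and (A7) contain further inequalities that are not needed here.

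Since $K$ is symmetric, the equivalent kernel of (3) is $K^*(v)=vK(v)/\int t^2K(t)\,dt$. Put

$$C_{K^*}=\int (K^*)^2,\qquad \lambda=\Big\{C_{K^*}^{-1}\int (K^{*\prime})^2\Big\}^{1/2},\qquad \mathcal I_n=[a+h_1,b-h_1],\qquad T=\frac{b-a}{h_1},$$

and define

$$V_n(x)=\sigma_1\{1-\rho^2(x)\}^{3/2}\Big\{\frac{C_{K^*}}{nh_1^3f(x)}\Big\}^{1/2}, \tag{6}$$

$$a_n=\sqrt{2\log T},\qquad b_n=a_n+a_n^{-1}\log\frac{\lambda}{2\pi}, \tag{7}$$

$$Q_n(\alpha)=1+a_n^{-2}\Big[\log\frac{\lambda}{2\pi}-\log\big\{-\tfrac12\log(1-\alpha)\big\}\Big]. \tag{8}$$

Equation (21) of Zhang and Yang (2017) prints $\sqrt\lambda/2\pi$ where (7) has $\log(\lambda/2\pi)$. This misprint does not affect their band, whose critical value is exactly $a_nQ_n(\alpha)$.

**Proposition 1** *Under (A1)–(A5), for every $z\in\mathbb R$,*

$$\mathbb P\Big[a_n\Big\{\sup_{x\in\mathcal I_n}|\tilde\rho_{\rm LQ}(x)-\rho(x)|/V_n(x)-b_n\Big\}\le z\Big]\to\exp(-2e^{-z}). \tag{9}$$

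**Theorem 1** *Under (A1)–(A7), for every fixed $p\ge1$,*

$$\sup_{x\in\mathcal I_n}|\hat\rho_{\rm LQ}(x)-\tilde\rho_{\rm LQ}(x)|=o_p\{(nh_1^3\log n)^{-1/2}\}. \tag{10}$$

*If $p\ge2$, the left side is also $O_p\{(nh_2)^{-1/2}\log^{1/2}n\}$.*

Zhang and Yang state the second rate without singling out $p=1$, and it is proved here only for $p\ge2$. Their main theorem needs only (10), so it is obtained for every spline order.

**Theorem 2** *Under (A1)–(A7), for every fixed $p\ge1$ and $\alpha\in(0,1)$,*

$$\lim_{n\to\infty}\mathbb P\big\{|\hat\rho_{\rm LQ}(x)-\rho(x)|\le a_nV_n(x)Q_n(\alpha)\ \text{ for all }x\in\mathcal I_n\big\}=1-\alpha. \tag{11}$$

## 3 Implementation

The width $V_n$ contains unknown quantities. Let $\hat f$ be the density estimator with kernel $K$ and bandwidth $h_3=c_*\hat\sigma_1n^{-1/5}$, where $c_*>0$ is a constant. Define $\hat V_n$ by substituting $\hat\sigma_1$, $\hat\rho_{\rm LQ}$ and $\hat f$ in (6).

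**Corollary 1** *Under (A1)–(A7), the limit (11) also holds with $\hat V_n$ in place of $V_n$.*

Zhang and Yang (2017) compute with the quartic kernel, equal to $\frac{15}{16}(1-v^2)^2$ on $[-1,1]$. Its second derivative jumps at $\pm1$, so it is not in $C^2(\mathbb R)$, but it does satisfy (A4) above. As in their theorem, data-driven choices of $h_1$, $h_2$ and $N$ are not covered. Their paper contains simulations and an empirical example.

## 4 Conclusions

Under (A1)–(A7), the coverage theorem reduces to a comparison of two finite random vectors, a count of upcrossings in a Gaussian sequence, and the trace of a projection. No coupling or continuous-time Gaussian process enters. The argument also explains (A7): for $p\ge2$, its two inequalities say exactly that the squared-bias and variance bounds for the spline fit, $nN^{-4}$ and $N$, are both $o(n^{1/2}h_2)$.

## Appendix

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $x$. The symbols $U_p$ and $u_p$ mean $O_p$ and $o_p$ uniformly over $x\in\mathcal I_n$. The Euclidean, maximum and $L^2(\mathbb R)$ norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_2$. The relation $\sim$ means that a ratio tends to one, and $\asymp$ that it stays between two positive constants. The estimators may be defined arbitrarily where (3) or (4) is degenerate, an event whose probability is shown below to tend to zero.

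Two textbook facts are quoted.

* **Bernstein's inequality** (Boucheron et al. 2013, Chap. 2). If the $W_i$ are independent and centered, $|W_i|\le B$ and $\sum_i\mathsf EW_i^2\le v$, then $\mathbb P(|\sum_iW_i|>t)\le2\exp\{-t^2/(2v+2Bt/3)\}$ for $t>0$.
* **Spline approximation** (de Boor 2001, Chap. XII). If $p\ge2$ and $\mu\in C^2[a,b]$, some spline of order $p$ with $N$ equally spaced interior knots is within $CN^{-2}$ of $\mu$, uniformly on $[a,b]$.

Put $e_i=\sigma(X_i)\varepsilon_i$ and $r_k=\{\log n/(nh_k)\}^{1/2}$. Assumptions (A2), (A5) and (A6) give

$$r_1\ll n^{-2/5}\log^{1/2}n,\qquad r_2\ll n^{-\alpha_2},\qquad nr_k^{2+\eta_2}\to0\quad(k=1,2). \tag{12}$$

Assumption (A5) also gives $nh_1^3\gg n^{2/5}$, $T\gg n^{1/7}$ and $a_n^2\asymp\log n$. Since $h_2\ll h_1$, every window of either bandwidth centered in $\mathcal I_n$ lies in $[a,b]$ for large $n$. All lemmas assume (A1)–(A5), and statements that involve $h_2$ or $N$ also assume (A6) and (A7).

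**Lemma 1** *Let $(h,r)$ be $(h_1,r_1)$ or $(h_2,r_2)$. Let $\zeta_i=\zeta(X_i,\varepsilon_i)$ satisfy $|\zeta_i|\le C(1+\varepsilon_i^2)$. Suppose that the nonrandom functions $g_x$ satisfy $|g_x(t)|\le C\mathbf 1\{|t-x|\le h\}$ and $|g_x(t)-g_y(t)|\le C|x-y|/h$. Then*

$$\frac1{nh}\sum_{i=1}^n\big\{g_x(X_i)\zeta_i-\mathsf E\,g_x(X_i)\zeta_i\big\}=U_p(r).$$

*Proof* Let $\zeta_i'=\zeta_i\mathbf 1\{|\zeta_i|\le1/r\}$. By (A2) and (12), the probability that some $\zeta_i'\ne\zeta_i$ is at most $Cnr^{2+\eta_2}\to0$. Also

$$h^{-1}\mathsf E|g_x(X_1)(\zeta_1-\zeta_1')|\le rh^{-1}\mathsf E|g_x(X_1)|\zeta_1^2\le Cr.$$

So it suffices to treat $\zeta_i'$. The summands are then bounded by $C/r$ and have variance at most $Ch$.

Since $nhr^2=\log n$, Bernstein's inequality shows that, for $A\ge1$, the normalized sum at a given $x$ exceeds $Ar$ in modulus with probability at most $2n^{-cA}$. Take $A$ large and apply a union bound over a grid of mesh $n^{-2}$. Between grid points the normalized sum changes by at most $C/(n^2h^2r)=o(r)$. ∎

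Let $L=K^*/C_{K^*}^{1/2}$. Then $L$ is supported on $[-1,1]$, $L'$ is Lipschitz, $\|L\|_2=1$ and $\|L'\|_2=\lambda$. Define

$$\xi_n(x)=\frac1{\sqrt{nh_1}}\sum_{i=1}^nL\Big(\frac{X_i-x}{h_1}\Big)\frac{\varepsilon_i}{f^{1/2}(X_i)}.$$

Lemma 1, applied to $L$ and to $L'$, gives

$$\xi_n(x)=U_p(\log^{1/2}n),\qquad h_1\xi_n'(x)=U_p(\log^{1/2}n). \tag{13}$$

**Lemma 2** *As $n\to\infty$,*

$$\hat\beta(x)-\beta(x)=\sigma(x)\Big\{\frac{C_{K^*}}{nh_1^3f(x)}\Big\}^{1/2}\big\{\xi_n(x)+u_p(\log^{-1/2}n)\big\}.$$

*Proof* Write $h=h_1$, $v_i=(X_i-x)/h$ and $\mathbf q(v)=(1,v,v^2)^{\top}$. The matrix $M=\int K\mathbf q\mathbf q^{\top}$ is positive definite. By Lemma 1 and (A3),

$$M_n:=\frac1{nh}\sum_iK(v_i)\mathbf q(v_i)\mathbf q(v_i)^{\top}=f(x)M+U_p(h+r_1),$$

$$\mathbf w:=\frac1{nh}\sum_iK(v_i)\mathbf q(v_i)e_i=U_p(r_1).$$

Thus, with probability tending to one, $M_n$ is invertible throughout $\mathcal I_n$, and $M_n^{-1}=M^{-1}/f(x)+U_p(h+r_1)$.

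The fit (3) reproduces quadratics. Within the window, $\mu$ differs from its quadratic Taylor polynomial at $x$ by $O(h^3)$. Hence $h\{\hat\beta(x)-\beta(x)\}$ is the middle entry of $M_n^{-1}\mathbf w$, up to $U_p(h^3)$. The middle entry of $M^{-1}\mathbf q(v)K(v)$ is $K^*(v)$, so

$$h\{\hat\beta(x)-\beta(x)\}=\frac1{nhf(x)}\sum_iK^*(v_i)\psi(X_i)\frac{\varepsilon_i}{f^{1/2}(X_i)}+U_p(h^3+hr_1+r_1^2),$$

where $\psi=\sigma f^{1/2}\in C^1[a,b]$.

Replacing $\psi(X_i)$ by $\psi(x)$ costs $U_p(hr_1)$, by Lemma 1 with $g_x(t)=h^{-1}\{\psi(t)-\psi(x)\}K^*\{(t-x)/h\}$. This produces the stated leading term. For the remainder, (A5) gives

$$\sqrt{nh}\,(h^3+hr_1+r_1^2)=\sqrt{nh^7}+h\log^{1/2}n+\frac{\log n}{\sqrt{nh}}=o(\log^{-1/2}n).\qquad∎$$

Next take the grid

$$x_j=a+h_1+j\delta h_1,\quad 0\le j\le J,\qquad \delta=\log^{-2}n,\quad J=\lfloor(T-2)/\delta\rfloor .$$

The weight $f^{-1/2}(X_i)$ cancels the design density, so that, exactly,

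$$\mathsf E\,\xi_n(x_j)\xi_n(x_k)=\gamma\{(j-k)\delta\},\qquad \gamma(t)=\int L(v)L(v-t)\,dv. \tag{14}$$

Let $(G_j)_{j\in\mathbb Z}$ be a centered Gaussian sequence with this covariance. For finite linear combinations,

$$\operatorname{var}\Big(\sum_jc_jG_j\Big)=\Big\|\sum_jc_jL(\cdot-j\delta)\Big\|_2^2. \tag{15}$$

Put $\mathbf G=(G_0,\dots,G_J)$ and $u(z)=b_n+z/a_n$.

**Lemma 3** *For every $z\in\mathbb R$, $\ \mathbb P\{\|\mathbf G\|_\infty\le u(z)\}\to\exp(-2e^{-z})$.*

*Proof* Write $u=u(z)$. By (7), $e^{-u^2/2}\sim2\pi e^{-z}/(\lambda T)$. Define the crossing events

$$A_j^{\pm}=\{\pm G_{j-1}\le u<\pm G_j\},\qquad A_j=A_j^+\cup A_j^-,$$

and set $m=\lceil2/\delta\rceil$, $\nu=\mathbb P(A_1)$ and $\nu'=\max_{1\le k\le m}\mathbb P(A_0\cap A_k)$.

*One crossing.* The variables $S=(G_1+G_0)/2$ and $D=(G_1-G_0)/2$ are independent. Their variances are $1-\tau^2$ and $\tau^2$, where $\tau\sim\lambda\delta/2$ by (15). Moreover $A_1^+=\{u-D<S\le u+D\}$. With $\phi_S$ the density of $S$, and $\phi,\Phi$ the standard normal density and distribution function,

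$$\nu=2\tau\int\{1-\Phi(|y|)\}\phi_S(u+\tau y)\,dy.$$

Since $u\tau\to0$, the ratio $\phi_S(u+\tau y)/\phi(u)$ tends to one and is at most $Ce^{|y|}$. Also $\int\{1-\Phi(|y|)\}\,dy=2/\sqrt{2\pi}$. Dominated convergence gives

$$\nu\sim\frac{\lambda\delta}{\pi}e^{-u^2/2},\qquad\text{so}\qquad J\nu\to2e^{-z}. \tag{16}$$

*Two crossings.* We claim that on each event $A_0^+\cap A_k^\pm$, $k\ge1$, some centered normal variable $Z$ with $\operatorname{var}Z\le1-c$ exceeds $u$, where $c>0$ does not depend on $k$ or $n$. By symmetry and the normal tail bound, the claim implies

$$\nu'\le4e^{-(1+c)u^2/2}=O(T^{-1-c}). \tag{17}$$

The function $\gamma$ is continuous and vanishes for $|t|\ge2$. For $t\ne0$ we have $|\gamma(t)|<1$, because a nonzero function of compact support is not proportional to its translate. Hence $Z=(G_0-G_k)/2$ serves for $A_0^+\cap A_k^-$. Likewise, for any fixed $t_0>0$, $Z=(G_0+G_k)/2$ serves for $A_0^+\cap A_k^+$ when $k\delta\ge t_0$.

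It remains to treat $A_0^+\cap A_k^+$ with $k\delta<t_0$. This event is empty if $k=1$. If $k\ge2$, it implies $G_{k-1}\le u<\min(G_0,G_k)$, so the second difference

$$\Delta=\frac2{k\delta}\Big\{\frac{G_k-G_{k-1}}{\delta}-\frac{G_{k-1}-G_0}{(k-1)\delta}\Big\}$$

is positive. Thus $Z=G_0+\theta\Delta>u$, where $\theta=\lambda^2/\|L''\|_2^2$.

Let $w$ be the triangular probability density on $[0,k\delta]$ with its peak at $(k-1)\delta$. By (15) and integration by parts, $\operatorname{var}Z=\|L+\theta L''*w\|_2^2$. Since $\int LL''=-\lambda^2$,

$$\|L+\theta L''\|_2^2=1-\theta\lambda^2<1,\qquad \|L''*w-L''\|_2\le\sup_{0\le t\le t_0}\|L''(\cdot-t)-L''\|_2 .$$

The supremum tends to zero with $t_0$, by continuity of translation in $L^2$. A sufficiently small fixed $t_0$ therefore proves the claim.

*No crossing.* Let $P_j$ be the probability that none of $A_1,\dots,A_j$ occurs, with $P_j=1$ for $j\le0$. Then $P_{j-1}-P_j$ is the probability that $A_j$ is the first to occur. As $m\delta\ge2$, the event $A_j$ is independent of $(A_1,\dots,A_{j-m-1})$. Union bounds over the $m$ intervening events give, for $j\ge1$,

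$$|P_{j-1}-P_j-\nu P_{j-m-1}|\le m\nu',\qquad 0\le P_{j-m-1}-P_{j-1}\le m\nu .$$

Hence $|P_j-(1-\nu)P_{j-1}|\le m(\nu'+\nu^2)$. Iterating, and using (16) and (17),

$$|P_J-(1-\nu)^J|\le Jm(\nu'+\nu^2)=O(T^{-c}\log^4n+T^{-1})\to0 .$$

So $P_J\to\exp(-2e^{-z})$. Finally, $\mathbb P(\|\mathbf G\|_\infty\le u)$ differs from $P_J$ by at most $\mathbb P(|G_0|>u)\to0$. ∎

**Lemma 4** *For every $z\in\mathbb R$, $\ \mathbb P\{\sup_{x\in\mathcal I_n}|\xi_n(x)|\le u(z)\}\to\exp(-2e^{-z})$.*

*Proof* Let $\boldsymbol\xi=(\xi_n(x_0),\dots,\xi_n(x_J))$. By (13), $\sup_{\mathcal I_n}|\xi_n|-\|\boldsymbol\xi\|_\infty=O_p(\delta\log^{1/2}n)=o_p(1/a_n)$. By Slutsky's theorem it suffices to treat $\|\boldsymbol\xi\|_\infty$.

With $\kappa=\log^2n$, put

$$\Psi(\mathbf y)=e^{-H(\mathbf y)},\qquad H(\mathbf y)=e^{-\kappa u(z)}\sum_{j=0}^J(e^{\kappa y_j}+e^{-\kappa y_j}).$$

The $l$-th derivative of $H$ in a direction $\mathbf v$ is at most $(\kappa\|\mathbf v\|_\infty)^lH$ in modulus. The third derivative of $\Psi$ in that direction is therefore bounded by

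$$\kappa^3\|\mathbf v\|_\infty^3(H+3H^2+H^3)e^{-H}\le C\kappa^3\|\mathbf v\|_\infty^3 .$$

Write $\boldsymbol\xi=n^{-1/2}\sum_i\mathbf U_i$. The $\mathbf U_i$ are independent and centered, have the covariance of $\mathbf G$ by (14), and satisfy $\mathsf E\|\mathbf U_i\|_\infty^3\le Ch_1^{-3/2}$. Also $\mathsf E\|\mathbf G\|_\infty^3\le(J+1)\mathsf E|G_0|^3\le Ch_1^{-3/2}$.

Replace the $\mathbf U_i$ one at a time by independent copies of $\mathbf G$. The final normalized sum has the law of $\mathbf G$. At each step, expand $\Psi$ about the sum of the other $n-1$ terms. By independence, the terms of order at most two have the same expectation before and after the replacement. Adding the $n$ remainders gives

$$|\mathsf E\Psi(\boldsymbol\xi)-\mathsf E\Psi(\mathbf G)|\le C\kappa^3(nh_1^3)^{-1/2}\to0. \tag{18}$$

Fix $t>0$, and note that $\kappa/a_n\gg\log J$. If $\|\mathbf y\|_\infty\le u(z-t)$, then $H(\mathbf y)\le2(J+1)e^{-\kappa t/a_n}\to0$. If $\|\mathbf y\|_\infty>u(z+t)$, then $H(\mathbf y)\ge e^{\kappa t/a_n}\to\infty$. So, uniformly in $\mathbf y$,

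$$\mathbf 1\{\|\mathbf y\|_\infty\le u(z-t)\}-o(1)\le\Psi(\mathbf y)\le\mathbf 1\{\|\mathbf y\|_\infty\le u(z+t)\}+o(1).$$

With (18), this yields $\mathbb P\{\|\boldsymbol\xi\|_\infty\le u(z-t)\}\le\mathbb P\{\|\mathbf G\|_\infty\le u(z+t)\}+o(1)$, and the same with $\boldsymbol\xi$ and $\mathbf G$ interchanged. As $z$ and $t$ are arbitrary, Lemma 3 and the continuity of its limit finish the proof. ∎

**Lemma 5** *If $p\ge2$, then $\hat\sigma^2_{\rm SK}(x)-\sigma^2(x)=U_p(r_2)$. If $p=1$, this difference is $U_p(r_2+n^{-3/10})$.*

*Proof* Write $h=h_2$ and $K_i=K\{(X_i-x)/h\}$. Lemma 1, with $\zeta_i=1$ and $\zeta_i=e_i^2$, gives $(nh)^{-1}\sum_iK_i=f(x)+u_p(1)$ and

$$\frac1{nh}\sum_iK_i\{e_i^2-\sigma^2(x)\}=\int K(v)\{\sigma^2(x+hv)-\sigma^2(x)\}f(x+hv)\,dv+U_p(r_2).$$

The integral is $O(h^2)$ by (A3) and the symmetry of $K$, and $h^2\ll r_2$ by (A6). It remains to bound

$$B(x)=\frac1{nh}\sum_iK_i(\hat Z_i-e_i^2)=\frac1{nh}\sum_iK_i(d_i^2-2d_ie_i),\qquad d_i=\hat\mu_p(X_i)-\mu(X_i).$$

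Let $\mathbf d,\mathbf e,\boldsymbol\mu\in\mathbb R^n$ have entries $d_i,e_i,\mu(X_i)$. Let $\Pi_0$ be the orthogonal projection onto the space of splines evaluated at the design points. Let $\Pi$ project onto the span of that space and $\boldsymbol\mu$. Both projections depend only on the design and have rank at most $N+p+1$. With $\mathbf s=\boldsymbol\mu-\Pi_0\boldsymbol\mu$,

$$\mathbf d=\Pi_0\mathbf e-\mathbf s,\qquad \Pi\mathbf d=\mathbf d .$$

Given the design, the $e_i$ are independent and centered, with bounded variances. So for any complex numbers $c_i$ of modulus one that are determined by the design,

$$\mathsf E\|\Pi(c_ie_i)_{i=1}^n\|^2=\mathsf E\sum_i\Pi_{ii}\sigma^2(X_i)\le C\,\mathsf E\operatorname{tr}\Pi\le CN. \tag{19}$$

In particular, $\|\Pi_0\mathbf e\|\le\|\Pi\mathbf e\|=O_p(\sqrt N)$.

By (A4) and Fourier inversion, $K(v)=\int\hat K(\omega)\exp(\iota\omega v)\,d\omega$, where $\iota^2=-1$ and $|\hat K(\omega)|\le C/(1+\omega^2)$. In the resulting formula for $K_i$, the point $x$ enters only through a factor of modulus one that is common to all $i$. Therefore

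$$\sup_x\|\Pi(K_ie_i)_{i=1}^n\|\le\int|\hat K(\omega)|\,\big\|\Pi\big(\exp(\iota\omega X_i/h)\,e_i\big)_{i=1}^n\big\|\,d\omega=O_p(\sqrt N),$$

since the integral has expectation at most $C\sqrt N$ by (19).

Because $\Pi\mathbf d=\mathbf d$, we have $|\sum_iK_id_ie_i|\le\|\mathbf d\|\,\|\Pi(K_ie_i)_{i=1}^n\|$. Also $\sum_iK_id_i^2\le C\|\Pi_0\mathbf e\|^2+2\sum_iK_is_i^2$. Together these give

$$nh|B(x)|\le U_p\big(N+\sqrt N\|\mathbf s\|\big)+2\sum_iK_is_i^2. \tag{20}$$

If $p\ge2$, spline approximation gives $\|\mathbf s\|^2\le CnN^{-4}$. The right side of (20) is then $U_p(N+nN^{-4})$, which is $u_p(n^{1/2}h)$ by (A7). Thus $B=u_p(n^{-1/2})=u_p(r_2)$.

If $p=1$, then $\Pi_0$ averages within each knot interval, so $|s_i|\le C/N$. Now (20) gives

$$B=U_p\big\{N/(nh)+(nN)^{-1/2}h^{-1}+N^{-2}\big\}.$$

By (A7), $N\gg n^{1/8}h^{-1/4}$, and comparing the two sides of (A7) shows that $h\gg n^{-3/10}$. The three terms are therefore of smaller order than $n^{-1/2}$, $n^{-9/16}h^{-7/8}$ and $n^{-1/4}h^{1/2}$, respectively. Each of these is $o(n^{-3/10})$, because $n^{-3/10}\ll h\ll n^{-1/5}$. ∎

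**Proof of Proposition 1** The function $R$ is smooth on $\mathbb R\times(0,\infty)^2$, and the points $(\beta(x),\sigma_1^2,\sigma^2(x))$ lie in a compact subset of this domain. At these points $\partial R/\partial y=\sigma_1\{1-\rho^2(x)\}^{3/2}/\sigma(x)$. Also $1-\rho^2$ is bounded away from zero, so $V_n\asymp(nh_1^3)^{-1/2}$ uniformly.

By Lemma 2 and (13), $(\hat\beta-\beta)^2=U_p\{\log n/(nh_1^3)\}=u_p(1)$. Taylor's formula and Lemma 2 now give

$$\frac{\tilde\rho_{\rm LQ}(x)-\rho(x)}{V_n(x)}=\xi_n(x)+u_p(\log^{-1/2}n)+U_p\Big(\frac{\log n}{\sqrt{nh_1^3}}\Big)=\xi_n(x)+u_p(1/a_n).$$

Lemma 4 and Slutsky's theorem yield (9). ∎

**Proof of Theorem 1** Since $X$ is bounded, $\hat\sigma_1^2-\sigma_1^2=O_p(n^{-1/2})$. With probability tending to one, all arguments of $R$ in (5) lie, for every $x\in\mathcal I_n$, in a fixed compact box on which $R$ is Lipschitz. By Lemma 5, $\hat\rho_{\rm LQ}-\tilde\rho_{\rm LQ}$ is $U_p(r_2)$ for $p\ge2$ and $U_p(r_2+n^{-3/10})$ for $p=1$. Finally, (12), the bound $\alpha_2>2/7$ and (A5) give

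$$r_2+n^{-3/10}\ll(n\log n)^{-2/7}\ll(nh_1^3\log n)^{-1/2}.\qquad∎$$

**Proof of Theorem 2** By (10), $(\hat\rho_{\rm LQ}-\tilde\rho_{\rm LQ})/V_n=u_p(1/a_n)$. Hence (9) holds with $\hat\rho_{\rm LQ}$ in place of $\tilde\rho_{\rm LQ}$. Take $z=-\log\{-\frac12\log(1-\alpha)\}$. Then $b_n+z/a_n=a_nQ_n(\alpha)$ and $\exp(-2e^{-z})=1-\alpha$, which gives (11). ∎

**Proof of Corollary 1** Let $F$ and $F_n$ be the distribution function of $X$ and its empirical version. By Kolmogorov's theorem, $\sup|F_n-F|=O_p(n^{-1/2})$. By (A5), $h_3\le h_1$ with probability tending to one. On that event, integration by parts gives

$$\sup_{\mathcal I_n}|\hat f-f|\le Ch_3^{-1}\sup|F_n-F|+Ch_3=O_p(n^{-1/5}).$$

Proposition 1 and Theorem 1 give $(\hat\rho_{\rm LQ}-\rho)/V_n=U_p(\log^{1/2}n)$, and $V_n\ll n^{-1/5}$ uniformly. Thus $\hat V_n/V_n=1+U_p(n^{-1/5}\log^{1/2}n)$. Replacing $V_n$ by $\hat V_n$ changes the standardized supremum by $O_p(n^{-1/5}\log n)=o_p(1/a_n)$, so the limit is unchanged. ∎
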